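\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[nospace]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Prox}{Prox}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\Xb}{\bar{\mathbf{X}}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bkappa}{\boldsymbol{\kappa}}
\newcommand{\bD}{\boldsymbol{\Delta}}

\title{Exact Rates and Linear Convergence of Federated Smoothing Proximal Gradient for Non-Convex Penalized Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

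\begin{abstract}
Sparse quantile regression over a network of devices leads to an objective that is neither smooth nor convex, and whose level sets are unbounded in high dimensions. The federated smoothing proximal gradient (FSPG) algorithm treats this problem with a smoothing parameter of order $k^{-d}$. Its original analysis states the rates $o(k^{-(1+d)/2})$ for the steps and $o(k^{-(1-d)/2})$ for a sub-gradient. Recent general theories of variable smoothing prove convergence of the iterates only for bounded sequences and $d>1/2$. For the minimax concave penalty (MCP) and the smoothly clipped absolute deviation (SCAD), we prove that FSPG converges to a stationary point for every dataset, every initialization and every $d\in(0,1]$. At the last iterate, the distance to the limit is $O(k^{-d})$, the step is $O(k^{-1-d})$ and the sub-gradient is $O(k^{-1})$. None of these exponents can be improved, and the range of $d$ cannot be extended beyond $1$. We then let the server halve the smoothing parameter according to the observed step lengths. With the same communication per round and no knowledge of an error bound constant, the iterates converge R-linearly to a stationary point of the unsmoothed problem. Both results rest on an inequality that locates the smoothed objective near one of finitely many curves, uniformly in the smoothing parameter.
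\end{abstract}

\section{Introduction}\label{sec1}

Sensor networks and other distributed systems often have to fit a common model while each device keeps its own measurements. Quantile regression \cite{koenker} suits such data because it tolerates heavy tails and describes more of the response distribution than its mean. When few predictors matter, the minimax concave penalty (MCP) \cite{zhang} and the smoothly clipped absolute deviation (SCAD) \cite{fan} select them with less bias than the $l_1$ penalty. The resulting objective is the sum of a non-smooth loss and a non-smooth, non-convex penalty.

Sub-gradient methods apply to such objectives and reduce a stationarity measure at the rate $O(k^{-1/4})$ \cite{davis}. An alternative is to smooth the loss and let the smoothing vanish \cite{chen}. For weakly convex composite problems, this gives the rate $O(k^{-1/3})$ at the best iterate \cite{bohm}. Mirzaeifard, Ghaderyan and Werner \cite{fspg} brought this approach to federated quantile regression. Their federated smoothing proximal gradient (FSPG) algorithm uses a smoothing parameter and a step size of order $k^{-d}$, with $d\in(0,1)$. They state that the iterates converge to a stationary point, with steps of size $o(k^{-(1+d)/2})$ and a sub-gradient of size $o(k^{-(1-d)/2})$. They give no rate for the distance to the limit. Moreover, their step bound is not summable, so it does not by itself imply convergence (see Remark~\ref{rem:gap}).

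Convergence of the whole sequence under vanishing smoothing is in fact delicate. Bian and Chen \cite{bian} obtained it for the capped-$l_1$ penalty from a lower bound on the non-zero coefficients, which is specific to their model. Tao \cite{taocounter} showed that variable smoothing can fail to converge for general composite problems. Two recent works give positive results by extending the Kurdyka--\L{}ojasiewicz (KL) framework of \cite{attouch}. Tao \cite{taokl} proves finite length for a full-splitting method on a compact set when $1/2<d\le1$. Xu, Li and Pong \cite[Theorem 3.1]{xlp} prove an abstract theorem for bounded sequences that includes rates. When the step sizes and approximation errors have order $k^{-d}$, as in FSPG, their theorem requires $2/3<d<1$. For a KL exponent of at most $1/2$, it then bounds the distance to the limit by $O(k^{1-3d/2})$, which is always slower than $k^{-1/2}$.

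These frameworks cover far more objectives than the one studied here, but they leave the behavior of FSPG unresolved. They exclude $d=1/2$, the value that converged fastest in the experiments of \cite{fspg}. They also need bounded iterates, whereas the level sets of the MCP and SCAD objectives are unbounded when the predictors outnumber the samples. Geometric reduction of the smoothing parameter is known to give linear convergence for convex polyhedral problems \cite{gilpin,hops}, but those arguments rely on convexity.

This paper determines the convergence behavior of FSPG by using the piecewise structure of the objective. The contributions are as follows:
\begin{itemize}
\item We prove that the unmodified FSPG iterates have finite length and converge to a stationary point $\w^*$ for every $d\in(0,1]$. No boundedness, rank or strict complementarity assumption is made, and the step size may be almost twice as large as in \cite{fspg} (Theorem~\ref{thm:global}).
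\item We establish the last-iterate rates $O(k^{-d})$ for the distance to $\w^*$, $O(k^{-1-d})$ for the steps and $O(k^{-1})$ for the sub-gradient (Theorems~\ref{thm:sub} and~\ref{thm:global}).
\item We give a feedback schedule under which the same iteration converges R-linearly to a stationary point (Theorem~\ref{thm:linear}).
\item We show that the three polynomial rates are attained on every run whenever $2n\tau$ is not an integer, where $n$ is the sample size and $\tau$ the quantile level. For $d>1$, the limit need not be stationary (Theorem~\ref{thm:sharp}).
\end{itemize}

Section~\ref{sec2} sets up the problem, and Section~\ref{sec3} describes the algorithm with its two schedules. Section~\ref{sec4} contains the convergence proofs and Section~\ref{sec5} the matching lower bounds. Section~\ref{sec6} concludes.

\noindent\textit{\textbf{Mathematical Notations}}: Vectors and matrices are written in bold, and $\|\cdot\|$ is the Euclidean norm. We set $t_+=\max\{t,0\}$ and $\sgn 0=0$. For a convex function $\phi$, $\Prox_\phi(\z)$ is the minimizer of $\phi+\frac12\|\cdot-\z\|^2$. The letter $C$ denotes a positive constant that may change between occurrences. Constants, including those in $O(\cdot)$ and in the phrase ``for large $k$'', never depend on $k$. Unless stated otherwise, they may depend on the data, the parameters and the run.

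\section{Preliminaries}\label{sec2}
We first recall the regression problem and its smoothing, and list the elementary properties needed later.

\subsection{Sparse Quantile Regression Framework}
There are $n$ samples $(\xb_i,y_i)\in\mathbb{R}^{P+1}\times\mathbb{R}$, and the last entry of each $\xb_i$ equals $1$. The matrix $\Xb$ has rows $\xb_i^\top$, and $\Lambda=\lambda_{\max}(\Xb^\top\Xb)$. The samples are partitioned among $L$ clients, with client $l$ holding the index set $\mathcal{D}_l$. Fix $\tau\in(0,1)$ and write $r_i(\w)=y_i-\xb_i^\top\w$. The check loss of client $l$ is
\[
g_l(\w)=\sum_{i\in\mathcal{D}_l}\Big[\tfrac12|r_i(\w)|+\big(\tau-\tfrac12\big)r_i(\w)\Big]\ge0 .
\]
The objective is
\begin{equation}\label{eq:obj}
\Phi=G+R,\qquad G(\w)=\sum_{l=1}^L g_l(\w),\qquad R(\w)=n\sum_{p=1}^P g_{\lambda,\gamma}(w_p),
\end{equation}
so the intercept $w_{P+1}$ is not penalized. For $\lambda>0$, both penalties can be written as
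\begin{equation}\label{eq:pen}
g_{\lambda,\gamma}(t)=\lambda|t|-\int_0^{|t|}\min\{\rho(x-t_0)_+,\lambda\}\,dx ,
\end{equation}
with $(\rho,t_0)=(1/\gamma,0)$ for MCP and $(\rho,t_0)=(1/(\gamma-1),\lambda)$ for SCAD. Our results also hold for $\rho=0$, which is the $l_1$ penalty.

By \eqref{eq:pen}, $R\ge0$ and $R=N-H$, where $N(\w)=n\lambda\sum_{p\le P}|w_p|$ and $H$ is convex with a bounded, $n\rho$-Lipschitz gradient. Hence $\Phi$ is globally Lipschitz. The sub-differential $\partial R=\partial N-\nabla H$ is uniformly bounded, has a closed graph, and satisfies
\begin{equation}\label{eq:weak}
R(\w')\ge R(\w)+\langle\bzeta,\w'-\w\rangle-\tfrac{n\rho}{2}\|\w'-\w\|^2\qquad\text{for }\bzeta\in\partial R(\w).
\end{equation}
As in \cite{fspg}, a point $\w^*$ is called \emph{stationary} if
\begin{equation}\label{eq:stat}
\mathbf{0}\in\sum_{l=1}^L\partial g_l(\w^*)+\partial R(\w^*).
\end{equation}

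\subsection{Smoothing Approximation}
For $\mu>0$, let $f(r,\mu)=|r|$ if $|r|\ge\mu$, and $f(r,\mu)=r^2/(2\mu)+\mu/2$ otherwise \cite{chen}. Replacing each $|r_i|$ by $f(r_i,\mu)$ turns $g_l$, $G$ and $\Phi$ into $\tilde g_l(\cdot,\mu)$, $G_\mu$ and $\Phi_\mu$. We write $\partial\Phi_\mu=\nabla G_\mu+\partial R$ for the sub-differential in $\w$, and $\dot\Phi_\mu$ for the derivative in $\mu$. If $u_i=u_i(\w,\mu)$ is the projection of $r_i(\w)/\mu$ onto $[-1,1]$, then
\begin{equation}\label{eq:grad}
\nabla G_\mu(\w)=-\sum_{i=1}^n\big(\tfrac12u_i+\tau-\tfrac12\big)\xb_i,\qquad
\dot\Phi_\mu(\w)=\tfrac14\sum_{i=1}^n(1-u_i^2).
\end{equation}
The following properties hold, with constants that depend only on the data.
\begin{enumerate}
\item[(S1)] $G_\mu$ is convex. Its gradient is $\Lambda/(2\mu)$-Lipschitz and is bounded uniformly in $(\w,\mu)$.
\item[(S2)] $\Phi_\mu(\w)$ is non-negative, and it is non-decreasing and convex in $\mu$. The derivative $\dot\Phi_\mu(\w)$ lies in $[0,n/4]$ and is $(C/\mu)$-Lipschitz in $\w$.
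\item[(S3)] $\|\nabla G_{\mu'}(\w)-\nabla G_\mu(\w)\|\le C(1-\mu'/\mu)$ for $0<\mu'\le\mu$.
\item[(S4)] If $\w_j\to\w^*$, $\mu_j\to0$ and $\dist(\mathbf{0},\partial\Phi_{\mu_j}(\w_j))\to0$, then $\w^*$ is stationary.
\end{enumerate}
Properties (S1)--(S3) follow from \eqref{eq:grad}, because $u_i$ is non-decreasing and $(1/\mu)$-Lipschitz in $r_i$, $|u_i|$ is non-increasing in $\mu$, and $|u_i(\w,\mu')-u_i(\w,\mu)|\le1-\mu'/\mu$. For (S4), pass to a subsequence along which every $u_i(\w_j,\mu_j)$ converges. The limit lies in $[-1,1]$ and equals $\sgn r_i(\w^*)$ if $r_i(\w^*)\ne0$. Thus $\nabla G_{\mu_j}(\w_j)$ tends to an element of $\sum_l\partial g_l(\w^*)$, and \eqref{eq:stat} follows because $\partial R$ has a closed graph.

\section{Federated Smoothing Proximal Gradient with Power and Feedback Schedules}\label{sec3}
In round $k\ge1$ of FSPG \cite{fspg}, client $l$ sends $\nabla\tilde g_l(\w^{(k-1)},\mu_k)$ to the server. The server adds these vectors and computes
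\begin{equation}\label{eq:update}
\w^{(k)}\in\argmin_{\w}\ \big\langle\nabla G_{\mu_k}(\w^{(k-1)}),\w\big\rangle+R(\w)+\frac{\sigma_k}{2}\big\|\w-\w^{(k-1)}\big\|^2 .
\end{equation}
This problem separates over the coordinates. Its minimizer is unique once $\sigma_k>n\rho$, and before that any minimizer may be taken. Throughout the paper, $\beta,c>0$ are fixed and
\begin{equation}\label{eq:param}
\sigma_k\mu_k=\beta c>\Lambda/4 .
\end{equation}
This is weaker than the condition $\beta c\ge\Lambda/2$ of \cite{fspg}. We use the abbreviations
\[
\bD_k=\w^{(k)}-\w^{(k-1)},\qquad s_k=\|\bD_k\|/\mu_k,\qquad E_k=\Phi_{\mu_k}(\w^{(k)}).
\]

The \emph{power schedule} is that of \cite{fspg}, with the endpoint $d=1$ added:
\begin{equation}\label{eq:power}
\mu_k=\beta k^{-d},\qquad\sigma_k=ck^d,\qquad d\in(0,1].
\end{equation}

The \emph{feedback schedule} groups the rounds into stages. Let $\ell_k$ be the stage of round $k$, with $\ell_1=1$, and set
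\begin{equation}\label{eq:feedback}
\mu_k=\beta\,2^{1-\ell_k},\qquad\sigma_k=c\,2^{\ell_k-1},\qquad
\ell_{k+1}=\begin{cases}\ell_k+1,&s_k\le\eta_k,\\ \ell_k,&s_k>\eta_k.\end{cases}
\end{equation}
For an arbitrary $\eta>0$, the tolerance is
\begin{equation}\label{eq:tol}
\eta_k=\begin{cases}\eta\,k^{-1/3},&\ell_k\in\{1,2,4,8,\dots\},\\ \eta\,\omega_k^{1/3},&\text{otherwise},\end{cases}
\qquad\text{where}\quad\omega_k=\min_{j\le k}\frac{\ell_j}{j}\in\Big[\frac1k,1\Big].
\end{equation}
Reducing $\mu$ when a residual is small is a standard device \cite{chen,bian}. The particular tolerance \eqref{eq:tol} is what will yield a linear rate. In most stages it tightens only when the average stage length $k/\ell_k$ reaches a new maximum. The rare stages indexed by powers of two impose a vanishing tolerance, which forces the limit to be stationary. The server can evaluate the rule by itself, so the clients need only one extra bit per round to track $\mu_k$. Algorithm~\ref{alg:1} summarizes both versions.

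\begin{algorithm}[t]
\caption{FSPG with a power or feedback schedule}\label{alg:1}
Choose $\w^{(0)}$, a schedule, and $\beta,c$ with $\beta c>\Lambda/4$\;
For the feedback schedule, also require $c>n\rho+\Lambda/(4\beta)$\;
\For{$k=1,2,\dots$}{
Set $\mu_k$ and $\sigma_k$ by \eqref{eq:power} or \eqref{eq:feedback}\;
\For{$l=1,\dots,L$}{
Client $l$ receives $\w^{(k-1)}$ and returns $\nabla\tilde g_l(\w^{(k-1)},\mu_k)$\;}
The server computes $\w^{(k)}$ by \eqref{eq:update}\;
Under the feedback schedule, it computes $\ell_{k+1}$ by \eqref{eq:feedback} and \eqref{eq:tol}\;}
\end{algorithm}

\section{Convergence Proof}\label{sec4}
The analysis passes through a descent property, a sub-gradient bound and global convergence. The decrease of $E_k$ is too coarse a measure of progress, because most of it can come from the change in $\mu_k$. We will find a polynomial in $\mu_k$ that accounts for $E_k$ up to an error $O(k^{-2})$, and measure descent relative to it. We begin with the usual one-step estimates. Put $a=\frac12(\beta c-\Lambda/4)>0$.

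\begin{lemma}\label{lem:step}
The sequence $s_k$ is bounded by a constant independent of $\w^{(0)}$. For every $k$ there is $\bxi_k\in\partial\Phi_{\mu_k}(\w^{(k)})$ with $\|\bxi_k\|\le3\beta c\,s_k$. If $n\rho\mu_k\le2a$, then
\begin{equation}\label{eq:descent}
E_k\le\Phi_{\mu_k}(\w^{(k-1)})-a\mu_ks_k^2 .
\end{equation}
\end{lemma}
\begin{proof}
The optimality condition of \eqref{eq:update} is
\begin{equation}\label{eq:opt}
\bzeta_k:=-\nabla G_{\mu_k}(\w^{(k-1)})-\sigma_k\bD_k\in\partial R(\w^{(k)}).
\end{equation}
Since $\nabla G_\mu$ and $\partial R$ are uniformly bounded, so is $\sigma_k\|\bD_k\|=\beta c\,s_k$. By (S1), the vector $\bxi_k=\nabla G_{\mu_k}(\w^{(k)})+\bzeta_k$ has norm at most $(\Lambda/2+\beta c)s_k\le3\beta c\,s_k$. Finally, (S1) and \eqref{eq:weak} give
\begin{align*}
G_{\mu_k}(\w^{(k)})&\le G_{\mu_k}(\w^{(k-1)})+\langle\nabla G_{\mu_k}(\w^{(k-1)}),\bD_k\rangle+\tfrac{\Lambda}{4\mu_k}\|\bD_k\|^2,\\
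R(\w^{(k)})&\le R(\w^{(k-1)})+\langle\bzeta_k,\bD_k\rangle+\tfrac{n\rho}{2}\|\bD_k\|^2 .
\end{align*}
Their sum shows that $\Phi_{\mu_k}$ decreases by at least $(2a-n\rho\mu_k/2)\mu_ks_k^2$.
\end{proof}

The next lemma contains the geometric input. Treating a piecewise quadratic function one piece at a time is a known route to error bounds and to the KL exponent $1/2$ \cite{luo,lipong}. In convex $l_1$ regression, the dependence of the smoothed minimizer on $\mu$ was exploited in \cite{madsen}. Here we need estimates that are uniform in $\mu$ and that also control $\dot\Phi_\mu$. The factor $\mu$ on the right of \eqref{eq:value} reflects the concavity of the penalty on each piece.

\begin{lemma}\label{lem:curves}
There are $\bar\mu,\bar\varepsilon,C>0$ and a finite set $\mathcal{V}$ of rational functions without poles in $[0,\bar\mu]$ with the following property. For every $\mu\in(0,\bar\mu]$, every $\w\in\mathbb{R}^{P+1}$ and every $\bxi\in\partial\Phi_\mu(\w)$ with $\|\bxi\|\le\bar\varepsilon$, some $v\in\mathcal{V}$ satisfies
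\begin{gather}
-C\|\bxi\|^2\le\Phi_\mu(\w)-v(\mu)\le C\mu\|\bxi\|^2,\label{eq:value}\\
|\dot\Phi_\mu(\w)-v'(\mu)|\le C\|\bxi\|.\label{eq:slope}
\end{gather}
\end{lemma}
\begin{proof}
The \emph{pattern} of a pair $(\w,\mu)$ consists of:
\begin{enumerate}
\item the set $I=\{i:|r_i(\w)|<\mu\}$ and the signs of the other residuals;
\item the set $S=\{p\le P:w_p\ne0\}\cup\{P+1\}$;
\item for each penalized $p\in S$, the sign of $w_p$ and a polynomial piece of \eqref{eq:pen} whose closed interval contains $|w_p|$.
\end{enumerate}
There are finitely many patterns, so it suffices to find the constants and one function $v$ for each of them.

Fix a pattern, and let $\mathbf{A}$ be the submatrix of $\Xb$ with rows $I$ and columns $S$. The residuals outside $I$ contribute affine terms to $\Phi_\mu$, and each piece of the penalty is concave of degree at most two. The pattern therefore determines a concave polynomial $Q$ of degree at most two, independent of $\mu$, such that
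\[
q(\x,\mu)=\frac{\|\mathbf{A}\x-\mathbf{y}_I\|^2}{4\mu}+\frac{|I|\mu}{4}+Q(\x),\qquad\x\in\mathbb{R}^S,
\]
satisfies
\begin{equation}\label{eq:match}
\Phi_\mu(\w)=q(\w_S,\mu),\qquad\dot\Phi_\mu(\w)=\frac{\partial q}{\partial\mu}(\w_S,\mu),\qquad\bxi_S=\nabla_{\x}q(\w_S,\mu)
\end{equation}
for every $(\w,\mu)$ with this pattern and every $\bxi\in\partial\Phi_\mu(\w)$. These identities also hold on the boundaries between pieces, because $f$ is continuously differentiable, and so is $g_{\lambda,\gamma}$ away from zero.

\textit{Removing patterns that do not occur:} A pair with this pattern has $\|\mathbf{A}\w_S-\mathbf{y}_I\|\le\sqrt n\,\mu$. If $\mathbf{y}_I$ is not in the range of $\mathbf{A}$, this is impossible for small $\bar\mu$. Otherwise we translate $\x$, which changes $Q$ by an affine function, and assume $\mathbf{y}_I=\mathbf{0}$.

Let $\mathbf{D}=-\nabla^2Q\succeq0$. Choose linear coordinates $(\x^+,\x^-,\x^0)$ in which $\x^0$ ranges over $\ker\mathbf{A}\cap\ker\mathbf{D}$, $\x^-$ over a complement of this space in $\ker\mathbf{A}$, and $\x^+$ over a complement of $\ker\mathbf{A}$. Any of the three blocks may be empty. The function $q$ depends on $\x^0$ only through a linear term with a constant coefficient. If that coefficient is non-zero, then $\|\nabla_{\x}q\|$ has a positive lower bound, and a small $\bar\varepsilon$ excludes the pattern. We may thus assume that $q$ does not depend on $\x^0$.

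\textit{Normal form:} Since $\mathbf{D}\succeq0$, its quadratic form vanishes only on $\ker\mathbf{D}$, so it is positive definite in $\x^-$. The term $\|\mathbf{A}\x\|^2$ depends only on $\x^+$ and is positive definite in it. Completing the square in $\x^-$ and redefining that block gives $Q=Q_1(\x^+)-\frac12\|\x^-\|^2$, with $Q_1$ of degree at most two. We then diagonalize $\|\mathbf{A}\x\|^2$ and the quadratic part of $Q_1$ simultaneously. After an invertible affine change of variables that does not depend on $\mu$,
\[
q=q_0+\frac{|I|\mu}{4}+\sum_j\Big[\frac{1-\mu\nu_j}{2\mu}(x_j^+)^2-\alpha_jx_j^+\Big]-\frac12\|\x^-\|^2
\]
with constants $q_0,\nu_j,\alpha_j$. Take $\bar\mu$ so small that $\bar\mu|\nu_j|\le1/2$ for all $j$, and define
\[
v(\mu)=q_0+\frac{|I|\mu}{4}-\sum_j\frac{\mu\alpha_j^2}{2(1-\mu\nu_j)},\qquad
\chi_j=\frac{\partial q}{\partial x_j^+}=\frac{1-\mu\nu_j}{\mu}x_j^+-\alpha_j .
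\]
Substituting $x_j^+=\mu(\alpha_j+\chi_j)/(1-\mu\nu_j)$ into $q$ and $\partial q/\partial\mu$ yields
\[
q-v=\sum_j\frac{\mu\chi_j^2}{2(1-\mu\nu_j)}-\frac12\|\x^-\|^2,\qquad
\frac{\partial q}{\partial\mu}-v'=-\sum_j\frac{\chi_j(2\alpha_j+\chi_j)}{2(1-\mu\nu_j)^2}.
\]
The gradient of $q$ in the new variables is $(\boldsymbol{\chi},-\x^-,\mathbf{0})$, so \eqref{eq:match} gives $\|\boldsymbol{\chi}\|+\|\x^-\|\le C\|\bxi\|$. Both \eqref{eq:value} and \eqref{eq:slope} follow.
\end{proof}

Along a run, only the curves that start at the limiting objective value matter.

\begin{lemma}\label{lem:local}
Let $\mu_k$ be non-increasing with limit zero. Then $E_k\le E_{k-1}-a\mu_ks_k^2$ for large $k$, and $E_k$ has a limit $E_*$. Moreover, there is $\varepsilon>0$ such that, for every large $k$ with $s_k\le\varepsilon$, some $v\in\mathcal{V}$ with $v(0)=E_*$ satisfies
\begin{equation}\label{eq:local}
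-Cs_k^2\le E_k-v(\mu_k)\le C\mu_ks_k^2,\qquad|\dot\Phi_{\mu_k}(\w^{(k)})-v'(\mu_k)|\le Cs_k .
\end{equation}
\end{lemma}
\begin{proof}
The first statement follows from \eqref{eq:descent} and (S2). If $3\beta c\,\varepsilon\le\bar\varepsilon$, then Lemma~\ref{lem:curves} applied to $\bxi_k$ gives \eqref{eq:local} for some $v\in\mathcal{V}$, with $C$ independent of $\varepsilon$. Since $\mathcal{V}$ is finite, this $v$ obeys $|E_*-v(0)|\le C\varepsilon^2+o(1)$. Choose $\varepsilon$ so that $C\varepsilon^2$ is smaller than every non-zero number $|E_*-v(0)|$, $v\in\mathcal{V}$. Then $v(0)=E_*$ for large $k$.
\end{proof}

The curve in \eqref{eq:local} may change from one round to the next, since we do not assume that the pattern stabilizes. The following theorem shows that $E_k$ nevertheless settles on a single curve.

\begin{theorem}[Refined Descent Property]\label{thm:track}
Under the power schedule, there is a polynomial $\varphi$ such that $e_k=E_k-\varphi(\mu_k)$ satisfies, for large $k$,
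\begin{equation}\label{eq:track}
|e_k|\le Ck^{-2},\qquad e_k\le e_{k-1}-\tfrac a2\mu_ks_k^2+C\mu_kk^{-2}.
\end{equation}
\end{theorem}
\begin{proof}
Throughout, $k$ is large. We use the bounds $\beta/k\le\mu_k\le\beta$ and $0\le\delta_k:=\mu_{k-1}-\mu_k\le C\mu_k/k$.

\textit{Ordering the curves:} Lemma~\ref{lem:local} gives $\sum_k\mu_ks_k^2<\infty$, whereas $\sum_k\mu_k=\infty$. Hence $s_k\le\varepsilon$ infinitely often, and at least one $v\in\mathcal{V}$ has $v(0)=E_*$. Let $m=\lceil2/d\rceil$, so that $md\ge2$ and $1\le(m-1)d<2$. Let $\varphi_1,\dots,\varphi_J$ be the distinct Taylor polynomials at zero, of order $m-1$, of the functions $v\in\mathcal{V}$ with $v(0)=E_*$. Number them so that $\varphi_1<\dots<\varphi_J$ for small $\mu>0$.

For $j<i$, the lowest-order term of $h=\varphi_i-\varphi_j$ has a positive coefficient and a degree between $1$ and $m-1$. Therefore
\begin{equation}\label{eq:gap}
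0<\mu h'(\mu)\le m\,h(\mu)\quad\text{for small }\mu>0,\qquad k^2h(\mu_k)\to\infty .
\end{equation}
The Taylor remainders of $v$ and $v'$ at $\mu_k$ are $O(k^{-2})$ and $O(k^{-1})$, respectively. Thus there is $C_1>0$ such that, whenever $s_k\le\varepsilon$, some index $j$ satisfies
\begin{gather}
-C_1(s_k^2+k^{-2})\le E_k-\varphi_j(\mu_k)\le C_1(\mu_ks_k^2+k^{-2}),\label{eq:pv}\\
|\dot\Phi_{\mu_k}(\w^{(k)})-\varphi_j'(\mu_k)|\le C_1(s_k+k^{-1}).\label{eq:ps}
\end{gather}

Fix $\theta=\min\{1/2,\,a\beta/(24C_1)\}$. We separate the curves by the thresholds
\[
t_1=-\infty,\qquad t_i=(1-\theta)\varphi_{i-1}+\theta\varphi_i\quad(2\le i\le J),\qquad t_{J+1}=+\infty .
\]
Let $i=i(k)$ be the index with $t_i(\mu_k)\le E_k<t_{i+1}(\mu_k)$, and put
\[
e=E_k-\varphi_i(\mu_k),\qquad e^-=E_{k-1}-\varphi_i(\mu_{k-1}),\qquad\psi=\max\Big\{-e,\frac{e}{2\theta}\Big\}\ge|e| .
\]
Note that $e$ and $e^-$ refer to the same polynomial.

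\textit{Comparing the indices $i$ and $j$:} We claim that
\begin{equation}\label{eq:claim}
\psi\le C_1s_k^2+\frac{C_1}{\theta}k^{-2},\qquad
\varphi_i'(\mu_k)-\dot\Phi_{\mu_k}(\w^{(k)})\le C(s_k+k^{-1}).
\end{equation}
If $s_k>\varepsilon$, both inequalities hold, because $\psi\to0$ and the left side of the second is bounded. Suppose that $s_k\le\varepsilon$, and take $j$ as in \eqref{eq:pv} and \eqref{eq:ps}. We may assume $\mu_k\le\theta$. In the three cases below, all polynomials are evaluated at $\mu_k$.
\begin{enumerate}
\item If $j=i$, then \eqref{eq:claim} follows directly from \eqref{eq:pv} and \eqref{eq:ps}.
\item If $j>i$, let $h=\varphi_{i+1}-\varphi_i$. Since $e<\theta h$, we have $\varphi_j-E_k\ge h-e\ge h/2\ge e/(2\theta)$. Also $\varphi_j-E_k\ge-e$. Hence $\psi\le\varphi_j-E_k\le C_1(s_k^2+k^{-2})$. The second inequality follows from \eqref{eq:ps}, because $\varphi_i'\le\varphi_j'$ by \eqref{eq:gap}.
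\item If $j<i$, let $h=\varphi_i-\varphi_j$. From $E_k\ge t_i$ and $\varphi_{i-1}\ge\varphi_j$ we get $E_k-\varphi_j\ge\theta h$. Since $-h\le e\le E_k-\varphi_j$, it follows that
\[
\max\{\psi,h\}\le\frac{E_k-\varphi_j}{\theta}\le\frac{C_1}{\theta}(\mu_ks_k^2+k^{-2}).
\]
This proves the first inequality. By \eqref{eq:gap}, it also gives $\varphi_i'-\varphi_j'\le mh/\mu_k\le C(s_k^2+k^{-1})$. Together with \eqref{eq:ps} and $s_k\le\varepsilon$, this proves the second.
\end{enumerate}

\textit{Descent relative to $\varphi_i$:} By the convexity and the Lipschitz bound in (S2),
\[
\Phi_{\mu_k}(\w^{(k-1)})\le E_{k-1}-\delta_k\dot\Phi_{\mu_k}(\w^{(k-1)})\le E_{k-1}-\delta_k\dot\Phi_{\mu_k}(\w^{(k)})+C\delta_ks_k .
\]
In addition, $\varphi_i(\mu_{k-1})-\varphi_i(\mu_k)\le\delta_k\varphi_i'(\mu_k)+C\delta_k^2$. Combining these bounds with \eqref{eq:descent}, the second part of \eqref{eq:claim} and Young's inequality, we obtain
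\begin{equation}\label{eq:rel}
e-e^-\le-a\mu_ks_k^2+C\frac{\mu_k}{k}(s_k+k^{-1})\le-\tfrac a2\mu_ks_k^2+C\mu_kk^{-2}.
\end{equation}
The first part of \eqref{eq:claim} now gives a constant $C_2>0$ with
\[
e^--e\ge\mu_k\Big(\frac{a}{2C_1}\psi-C_2k^{-2}\Big).
\]
Set $A_0=4C_1C_2/a$ and $A_1=A_0+\beta C_2$. If $|e|\ge A_0k^{-2}$, then $e^--e\ge a\mu_k\psi/(4C_1)\ge0$. If $|e|<A_0k^{-2}$, then $e^-\ge-A_1k^{-2}$. Using also $\mu_k\ge\beta/k$ and the choice of $\theta$, we conclude that
\begin{gather}
e^-\ge\min\{e,-A_1k^{-2}\},\label{eq:low}\\
e^-\ge(1+3/k)\,e\qquad\text{whenever }e\ge A_0k^{-2}.\label{eq:up}
\end{gather}

\textit{Stabilization of the index:} Suppose $i=i(k)\ge2$, and let $h=\varphi_i-\varphi_{i-1}$. The definition of $i(k)$ gives $e\ge-(1-\theta)h(\mu_k)$. By \eqref{eq:gap}, $A_1k^{-2}\le(1-\theta)h(\mu_k)$ and $h(\mu_k)\le h(\mu_{k-1})$. Thus \eqref{eq:low} yields $e^-\ge-(1-\theta)h(\mu_{k-1})$, which says that $E_{k-1}\ge t_i(\mu_{k-1})$. Hence $i(k-1)\ge i(k)$, and this is trivially true when $i(k)=1$. The index is therefore eventually constant. Let $\varphi$ be the corresponding polynomial. Then $e=e_k$ and $e^-=e_{k-1}$ for large $k$, and \eqref{eq:rel} is the second part of \eqref{eq:track}.

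\textit{Size of $e_k$:} Iterating \eqref{eq:low} gives $e_k\ge\min\{e_K,-A_1k^{-2}\}$ for all $K>k$. Since $e_K\to0$, we get $e_k\ge-A_1k^{-2}$. For $k\ge5$ we have $k^2\le(1+3/k)(k-1)^2$, so \eqref{eq:up} implies
\[
k^2e_k\le\max\{A_0,(k-1)^2e_{k-1}\}.
\]
Hence $k^2e_k$ is also bounded above.
\end{proof}

Summing \eqref{eq:track} over dyadic blocks bounds the length of the trajectory. In particular, it shows that the iterates are bounded.

\begin{lemma}\label{lem:length}
Under the power schedule, $\sum_{k>K}\|\bD_k\|\le C\mu_K$ for large $K$. Consequently, $\w^{(k)}$ has a limit $\w^*$, and $\|\w^{(k)}-\w^*\|=O(\mu_k)$.
\end{lemma}
\begin{proof}
By \eqref{eq:track} and $K^{-1}\le\mu_K/\beta$,
\[
\sum_{k=K+1}^{2K}\mu_ks_k^2\le C(K^{-2}+\mu_KK^{-1})\le C\mu_K/K .
\]
The Cauchy--Schwarz inequality gives
\[
\sum_{k=K+1}^{2K}\|\bD_k\|=\sum_{k=K+1}^{2K}\mu_ks_k\le(K\mu_K)^{1/2}(C\mu_K/K)^{1/2}\le C\mu_K .
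\]
Apply this with $K,2K,4K,\dots$ and use $\mu_{2^jK}=2^{-jd}\mu_K$.
\end{proof}

So far, $s_k$ is of order $1/k$ only on average. To reach every iterate, we divide the error $\w^{(k)}-\w^*$ by $\mu_k$, a scaling familiar from the study of penalty trajectories \cite{cominetti}. In these coordinates, FSPG is a small perturbation of one fixed non-expansive map. We also bound the vector
\[
\bkappa_k=\nabla G_{\mu_{k+1}}(\w^{(k)})+\bzeta_k\in\partial\Phi_{\mu_{k+1}}(\w^{(k)}),
\]
which is the sub-gradient considered in \cite[Theorem 2]{fspg}.

\begin{theorem}[Last-Iterate Sub-gradient Bound]\label{thm:sub}
Under the power schedule, each of $s_k$, $\|\bxi_k\|$ and $\|\bkappa_k\|$ is $O(k^{-1})$.
\end{theorem}
\begin{proof}
\textit{Rescaling:} By Lemma~\ref{lem:length}, the vectors $\z_k=(\w^{(k)}-\w^*)/\mu_k$ are bounded. The ratios $\pi_k=\mu_{k-1}/\mu_k$ satisfy $\pi_k=1+O(k^{-1})$ and $\pi_{k+1}-\pi_k=O(k^{-2})$. Let $Z=\{i:r_i(\w^*)=0\}$, and define the convex functions
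\begin{align*}
\hat G(\z)&=\tfrac12\sum_{i\in Z}f(\xb_i^\top\z,1)-\sum_{i=1}^n\big(\tfrac12\sgn r_i(\w^*)+\tau-\tfrac12\big)\xb_i^\top\z,\\
\hat N(\z)&=n\lambda\sum_{p\le P,\ w_p^*=0}|z_p|+n\lambda\sum_{p\le P}\sgn(w_p^*)z_p .
\end{align*}
For $\z$ in a fixed bounded set and all small $\mu$,
\begin{equation}\label{eq:blow}
\nabla G_\mu(\w^*+\mu\z)=\nabla\hat G(\z),\qquad\partial N(\w^*+\mu\z)=\partial\hat N(\z).
\end{equation}
We have $\w^{(k-1)}=\w^*+\mu_k\pi_k\z_{k-1}$ and $\sigma_k\bD_k=\beta c(\z_k-\pi_k\z_{k-1})$. For large $k$, condition \eqref{eq:opt} therefore reads
\begin{equation}\label{eq:z}
\z_k=\Prox_{\hat N/(\beta c)}\Big(T(\pi_k\z_{k-1})+\frac{\nabla H(\w^{(k)})}{\beta c}\Big),\qquad T(\z)=\z-\frac{\nabla\hat G(\z)}{\beta c}.
\end{equation}
The proximal map of a convex function is non-expansive. So is a gradient step of size at most $2/M$ on a convex function with an $M$-Lipschitz gradient \cite{bauschke}. Since $\nabla\hat G$ is $(\Lambda/2)$-Lipschitz, \eqref{eq:param} makes $T$ non-expansive.

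\textit{Slow growth of the steps:} Let $b_k=\|\z_k-\z_{k-1}\|+1/k$. From $s_k=\|\z_k-\pi_k\z_{k-1}\|$ we get $s_k\le Cb_k$ and $b_k\le s_k+C/k$. Comparing \eqref{eq:z} at $k+1$ and at $k$ gives
\begin{align*}
\|\z_{k+1}-\z_k\|&\le\|\pi_{k+1}\z_k-\pi_k\z_{k-1}\|+\frac{n\rho}{\beta c}\mu_{k+1}s_{k+1}\\
&\le(1+C/k)\|\z_k-\z_{k-1}\|+Ck^{-2}+C\mu_kb_{k+1}.
\end{align*}
As $k^{-2}\le b_k/k$, this implies $b_{k+1}\le(1+C/k)b_k+C\mu_kb_{k+1}$. Since $1/k\le\mu_k/\beta$ and $\mu_k\to0$, we obtain
\begin{equation}\label{eq:growth}
b_{k+1}\le(1+C\mu_k)b_k\qquad\text{for large }k.
\end{equation}

\textit{A short window:} Let $W$ consist of the $\lceil k^d/2\rceil$ consecutive indices that end at $k$. Then $W\subset[k/2,k]$ and $\beta/2\le\sum_{j\in W}\mu_j\le3\beta$. Summing \eqref{eq:track} over $W$ gives $\sum_{j\in W}\mu_js_j^2\le Ck^{-2}$. Hence some $j\in W$ has $s_j\le C/k$, and thus $b_j\le C/k$. Applying \eqref{eq:growth} from $j$ to $k$ gives $b_k\le\exp(3C\beta)\,b_j$. Therefore $s_k=O(k^{-1})$.

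Lemma~\ref{lem:step} now bounds $\bxi_k$, and (S3) gives $\|\bkappa_k-\bxi_k\|\le C(1-\mu_{k+1}/\mu_k)=O(k^{-1})$.
\end{proof}

We can now state the main result for the original algorithm.

\begin{theorem}[Global Convergence]\label{thm:global}
Let the data and $\w^{(0)}$ be arbitrary, and let $\beta c>\Lambda/4$ and $d\in(0,1]$. Under the power schedule, the iterates of Algorithm~\ref{alg:1} have finite length and converge to a point $\w^*$ that satisfies \eqref{eq:stat}. Moreover,
\begin{align*}
\|\w^{(k)}-\w^*\|&=O(k^{-d}),&|\Phi(\w^{(k)})-\Phi(\w^*)|&=O(k^{-d}),\\
\|\w^{(k)}-\w^{(k-1)}\|&=O(k^{-1-d}),&\|\bkappa_k\|&=O(k^{-1}).
\end{align*}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:length} gives the finite length and the rate for the distance. The rate for $\Phi$ follows because $\Phi$ is Lipschitz. The last two rates follow from Theorem~\ref{thm:sub}, as $\|\bD_k\|=\mu_ks_k$. Since $\bxi_k\to\mathbf{0}$, property (S4) shows that $\w^*$ is stationary.
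\end{proof}

\begin{remark}
Compared with \cite{fspg}, the exponent for the steps is doubled, and the exponent for the sub-gradient rises from $(1-d)/2$ to $1$. The trade-off between these two rates described there is thus absent asymptotically. At $d=1/2$, the two exponents improve from $3/4$ and $1/4$ to $3/2$ and $1$. On the range $2/3<d<1$, the exponent $d$ for the distance exceeds the exponent $3d/2-1$ obtained from \cite{xlp} by more than $1/2$.
\end{remark}

\begin{remark}\label{rem:gap}
We have used no theorem of \cite{fspg}, because two steps there need further justification. First, the step bound is deduced from $\sum_kk^d\|\bD_k\|^2<\infty$, but the terms of a convergent positive series need not be $o(1/k)$. Second, the Cauchy property is deduced from $\|\bD_k\|=o(k^{-(1+d)/2})$, which for $d<1$ also holds for steps of length $1/k$. Theorem~\ref{thm:global} shows that the conclusions stated there are nevertheless true.
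\end{remark}

We turn to the feedback schedule. Lemma~\ref{lem:local} shows that a stage ending with a small step leaves only $O(\mu)$ of the objective to be gained. This limits the length of the next stage.

\begin{theorem}[Global Linear Convergence]\label{thm:linear}
Let the data and $\w^{(0)}$ be arbitrary, and let $\eta>0$ and $c>n\rho+\Lambda/(4\beta)$. Under the feedback schedule, the iterates of Algorithm~\ref{alg:1} converge to a point $\w^*$ that satisfies \eqref{eq:stat}. Moreover, $\omega=\inf_k\omega_k$ is positive, and for every round $k$,
\[
\|\w^{(k)}-\w^*\|+|\Phi(\w^{(k)})-\Phi(\w^*)|\le C\,2^{-\omega k}.
\]
\end{theorem}
\begin{proof}
The condition on $c$ gives $n\rho\mu_k\le n\rho\beta\le2a$. By \eqref{eq:descent} and (S2),
\begin{equation}\label{eq:mono}
0\le E_k\le E_{k-1}-a\mu_ks_k^2\qquad(k\ge2).
\end{equation}

\textit{Every stage ends:} In an infinite stage, $\mu_k$ would be constant and $s_k>\eta_k\ge\eta k^{-1/3}$. This contradicts \eqref{eq:mono}, since $\sum_kk^{-2/3}=\infty$. Hence $\mu_k\to0$, and Lemma~\ref{lem:local} applies.

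\textit{The average stage length is bounded:} The sequence $\omega_k$ is non-increasing. Suppose that it tends to zero. Then $\eta_k\le\eta\omega_k^{1/3}\to0$. Let $\ell$ be large, and let $K$ be the last round of stage $\ell-1$. We have $s_K\le\eta_K\le\varepsilon$, so \eqref{eq:local} gives
\[
E_K-E_*\le v(\mu_K)-v(0)+C\mu_K\varepsilon^2\le C\mu_K .
\]
Every round $j$ of stage $\ell$ has $\mu_j=\mu_K/2$ and $E_j\ge E_*$. Summing \eqref{eq:mono} over this stage yields
\[
\sum_{j:\ \ell_j=\ell}s_j^2\le C,
\]
with $C$ independent of $\ell$. All rounds of the stage except the last have $s_j>\eta_j$. Among the first $k$ rounds, stage $\ell$ therefore occupies at most $1+Ck^{2/3}$ rounds if $\ell$ is a power of two, and at most $1+C\omega_k^{-2/3}$ rounds otherwise. The finitely many early stages occupy a fixed number of rounds. Since $\ell_k\le k$, we obtain
\begin{equation}\label{eq:count}
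k\le C+\ell_k\big(1+C\omega_k^{-2/3}\big)+(1+\log_2k)\big(1+Ck^{2/3}\big).
\end{equation}
A running minimum of positive numbers that tends to zero is renewed infinitely often, so $\omega_k=\ell_k/k$ for infinitely many $k$. For these $k$, dividing \eqref{eq:count} by $k$ gives
\[
1\le\omega_k+C\omega_k^{1/3}+o(1),
\]
and the right side tends to zero. This contradiction shows that $\omega>0$.

\textit{Convergence:} We now have $\ell_k\ge\omega k$, and $s_k$ is bounded by Lemma~\ref{lem:step}. Hence $\|\bD_k\|=\mu_ks_k\le C2^{-\omega k}$. Summing this bound gives a limit $\w^*$ and, because $\Phi$ is Lipschitz, the stated rate. At the last rounds of the stages $1,2,4,\dots$, we have $\|\bxi_k\|\le3\beta c\,\eta k^{-1/3}\to0$. By (S4), $\w^*$ is stationary.
\end{proof}

\begin{remark}
Like the rates in \cite{fspg,xlp}, those of Theorems~\ref{thm:global} and~\ref{thm:linear} are asymptotic. The constants $C$ and $\omega$ depend on the run and can be unfavorable, for example when the iterates leave a saddle point after $\mu_k$ has become small. These theorems do not replace worst-case bounds with explicit constants such as \cite{bohm}, and they do not assert that $\w^*$ is a local minimizer.
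\end{remark}

\section{Sharpness Results}\label{sec5}
This section tests Theorem~\ref{thm:global} against analytical lower bounds; no simulations are reported. The lower bounds need no specially constructed dataset. When $2n\tau$ is not an integer, the optimality condition for the intercept forces some residual to have exact order $\mu_k$.

\begin{theorem}[Exactness of the Rates]\label{thm:sharp}
Let the data be arbitrary, and let \eqref{eq:param} hold.
\begin{enumerate}
\item[(a)] Suppose that $\vartheta=\dist(2n\tau,\mathbb{Z})>0$. Then every run of the power schedule satisfies
\begin{equation}\label{eq:lower}
\liminf_{k\to\infty}\frac{\Phi(\w^{(k)})-\Phi(\w^*)}{\mu_k}\ge\frac\vartheta4 .
\end{equation}
Both $\Phi(\w^{(k)})-\Phi(\w^*)$ and $\|\w^{(k)}-\w^*\|$ are $\Theta(k^{-d})$, and
\[
\limsup_{k\to\infty}k^{1+d}\|\bD_k\|>0,\qquad\limsup_{k\to\infty}k\|\bkappa_k\|>0 .
\]
\item[(b)] For any schedule fixed in advance with $\sum_k\mu_k<\infty$, there is an initialization from which the iterates converge to a non-stationary point. This applies to $\mu_k=\beta k^{-d}$ with $d>1$.
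\end{enumerate}
\end{theorem}
\begin{proof}
(a) Write $u_i=u_i(\w^{(k)},\mu_k)$ and $r_i=r_i(\w^{(k)})$, and let $Z$ be as in the proof of Theorem~\ref{thm:sub}. For large $k$ and $i\notin Z$, we have $u_i=\sgn r_i=\sgn r_i(\w^*)$. By \eqref{eq:grad},
\[
G(\w^{(k)})-G(\w^*)-\langle\nabla G_{\mu_k}(\w^{(k)}),\w^{(k)}-\w^*\rangle
=\frac12\sum_{i\in Z}(|r_i|-u_ir_i)=\frac{\mu_k}{2}\sum_{i=1}^n|u_i|(1-|u_i|).
\]
For large $k$, $w_p^{(k)}$ has the sign of $w_p^*$ whenever $w_p^*\ne0$. Hence $N(\w^{(k)})-N(\w^*)=\langle\bzeta,\w^{(k)}-\w^*\rangle$ for every $\bzeta\in\partial N(\w^{(k)})$. Since $H$ is convex, it follows that $R(\w^{(k)})-R(\w^*)\ge\langle\bzeta_k,\w^{(k)}-\w^*\rangle$.

On $[-1,1]$ we have $|u|(1-|u|)\ge\frac12\dist(u,\mathbb{Z})$, and $\dist(\cdot,\mathbb{Z})$ is subadditive. Adding the relations for $G$ and $R$ thus gives
\[
\Phi(\w^{(k)})-\Phi(\w^*)\ge\langle\bxi_k,\w^{(k)}-\w^*\rangle+\frac{\mu_k}{4}\dist\Big(\sum_{i=1}^nu_i,\mathbb{Z}\Big).
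\]
The inner product is $O(\mu_k/k)$ by Lemma~\ref{lem:length} and Theorem~\ref{thm:sub}. The intercept entry of $\bxi_k$ equals $-\frac12(\sum_iu_i+2n\tau-n)$ and tends to zero. Hence $\dist(\sum_iu_i,\mathbb{Z})\to\vartheta$, which proves \eqref{eq:lower}.

The two $\Theta(k^{-d})$ statements follow from \eqref{eq:lower}, the Lipschitz continuity of $\Phi$ and Theorem~\ref{thm:global}. If $\|\bD_k\|$ were $o(k^{-1-d})$, summation would give $\|\w^{(k)}-\w^*\|=o(k^{-d})$, a contradiction. Finally, \eqref{eq:opt} gives $\bzeta_{k+1}-\bzeta_k=-\bkappa_k-\sigma_{k+1}\bD_{k+1}$, and \eqref{eq:weak} gives $\langle\bzeta_{k+1}-\bzeta_k,\bD_{k+1}\rangle\ge-n\rho\|\bD_{k+1}\|^2$. Therefore
\[
\|\bkappa_k\|\ge(\sigma_{k+1}-n\rho)\|\bD_{k+1}\|,
\]
and $\|\bkappa_k\|$ is not $o(k^{-1})$.

(b) By Lemma~\ref{lem:step}, the trajectory has length at most $B=C\sum_k\mu_k<\infty$, where $B$ does not depend on $\w^{(0)}$. Choose the initial intercept so large that all residuals are negative on the closed ball of radius $B$ around $\w^{(0)}$. The iterates converge to a point of this ball. There, the derivative of $\Phi$ with respect to the intercept is $n(1-\tau)\ne0$.
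\end{proof}

\begin{remark}
For any $\tau$, including the median, the distance is $\Theta(k^{-d})$ unless $\w^*$ is also stationary for $\Phi_\mu$ for all small $\mu$. Indeed, suppose that $\z_k\to\mathbf{0}$ along a subsequence. By \eqref{eq:blow}, $\nabla G_{\mu_k}(\w^{(k)})$ tends to $\nabla\hat G(\mathbf{0})=\nabla G_\mu(\w^*)$ along it. Since $\bxi_k\to\mathbf{0}$ and $\partial R$ has a closed graph, $\mathbf{0}\in\partial\Phi_\mu(\w^*)$.
\end{remark}

\section{Conclusion}\label{sec6}
For quantile regression with MCP or SCAD, FSPG converges to a stationary point from every initialization and for every exponent $d\in(0,1]$, with no assumption on the data. The distance to the limit, the steps and the sub-gradient decay as $O(k^{-d})$, $O(k^{-1-d})$ and $O(k^{-1})$, and these orders are exact. The accuracy is limited by the smoothing parameter, which a schedule fixed in advance cannot reduce summably without losing the guarantee of stationarity. A schedule driven by the observed steps avoids this obstruction and converges R-linearly. Explicit bounds on the constants, and extensions to partial client participation, remain open.

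\begin{thebibliography}{99}

\bibitem{koenker}
R.~Koenker and G.~Bassett, ``Regression quantiles,'' \emph{Econometrica}, vol.~46, no.~1, pp.~33--50, 1978.

\bibitem{zhang}
C.-H. Zhang, ``Nearly unbiased variable selection under minimax concave penalty,'' \emph{The Annals of Statistics}, vol.~38, no.~2, pp.~894--942, 2010.

\bibitem{fan}
J.~Fan and R.~Li, ``Variable selection via nonconcave penalized likelihood and its oracle properties,'' \emph{Journal of the American Statistical Association}, vol.~96, no.~456, pp.~1348--1360, 2001.

\bibitem{davis}
D.~Davis and D.~Drusvyatskiy, ``Stochastic model-based minimization of weakly convex functions,'' \emph{SIAM Journal on Optimization}, vol.~29, no.~1, pp.~207--239, 2019.

\bibitem{chen}
X.~Chen, ``Smoothing methods for nonsmooth, nonconvex minimization,'' \emph{Mathematical Programming}, vol.~134, pp.~71--99, 2012.

\bibitem{bohm}
A.~B\"ohm and S.~J. Wright, ``Variable smoothing for weakly convex composite functions,'' \emph{Journal of Optimization Theory and Applications}, vol.~188, pp.~628--649, 2021.

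\bibitem{fspg}
R.~Mirzaeifard, D.~Ghaderyan, and S.~Werner, ``Federated smoothing proximal gradient for quantile regression with non-convex penalties,'' arXiv:2408.05640, 2024.

\bibitem{bian}
W.~Bian and X.~Chen, ``A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty,'' \emph{SIAM Journal on Numerical Analysis}, vol.~58, no.~1, pp.~858--883, 2020.

\bibitem{taocounter}
M.~Tao, ``Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods,'' arXiv:2608.20859, 2026.

\bibitem{attouch}
H.~Attouch, J.~Bolte, and B.~F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods,'' \emph{Mathematical Programming}, vol.~137, pp.~91--129, 2013.

\bibitem{taokl}
M.~Tao, ``Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka--\L{}ojasiewicz framework,'' arXiv:2609.28306, 2026.

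\bibitem{xlp}
J.~Xu, G.~Li, and T.~K. Pong, ``Kurdyka--\L{}ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods,'' arXiv:2610.26263, 2026.

\bibitem{gilpin}
A.~Gilpin, J.~Pe\~na, and T.~Sandholm, ``First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games,'' \emph{Mathematical Programming}, vol.~133, pp.~279--298, 2012.

\bibitem{hops}
Y.~Xu, Y.~Yan, Q.~Lin, and T.~Yang, ``Homotopy smoothing for non-smooth problems with lower complexity than $O(1/\epsilon)$,'' in \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{luo}
Z.-Q. Luo and P.~Tseng, ``Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem,'' \emph{SIAM Journal on Optimization}, vol.~2, no.~1, pp.~43--54, 1992.

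\bibitem{lipong}
G.~Li and T.~K. Pong, ``Calculus of the exponent of Kurdyka--\L{}ojasiewicz inequality and its applications to linear convergence of first-order methods,'' \emph{Foundations of Computational Mathematics}, vol.~18, pp.~1199--1232, 2018.

\bibitem{madsen}
K.~Madsen and H.~B. Nielsen, ``A finite smoothing algorithm for linear $l_1$ estimation,'' \emph{SIAM Journal on Optimization}, vol.~3, no.~2, pp.~223--235, 1993.

\bibitem{cominetti}
R.~Cominetti and J.~San Mart\'in, ``Asymptotic analysis of the exponential penalty trajectory in linear programming,'' \emph{Mathematical Programming}, vol.~67, pp.~169--187, 1994.

\bibitem{bauschke}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.

\end{thebibliography}
\end{document}
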